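# A Short Proof of Asymptotic Normality for Modified Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing case-specific parameters in quantile regression rounds the corner of the check loss. Lee, MacEachern and Jung (2012) proved that the resulting estimator has the usual normal limit when the penalty grows like $n^\alpha$ with $\alpha>1/3$. We give a short, self-contained proof. The derivative of the rounded loss is a shifted distribution function, which reduces the probabilistic work to two moment bounds for a difference of indicators. A tangent inequality at finitely many fixed points then locates the minimizer.

The only limit theorems cited are those of Lindeberg and Slutsky. Neither the convexity lemma nor the asymptotic theory of standard quantile regression is needed. The proof covers every $\alpha>1/4$, and the conclusion can fail at $\alpha=1/4$.

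## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) fits a conditional quantile by minimizing a piecewise linear loss. The corner of this loss costs some efficiency in finite samples. Lee, MacEachern and Jung (2012) proposed to recover it by giving each case its own parameter, subject to an asymmetric $\ell_2$ penalty. Profiling out these parameters replaces the corner with two quadratic pieces. Their main theorem states that the modification leaves the limiting distribution unchanged when the penalty grows quickly enough. Jung, Lee and MacEachern (2015) later adapted the method to heteroscedastic models.

The original proof works with the objective function and has three layers. First, the mean and variance of the difference between the modified and standard objectives are found by piecewise integration. Second, the limit of the standard objective is imported from Koenker (2005, Theorem 4.1); see also Knight (1998). Third, convexity arguments turn pointwise convergence into uniform convergence, and then into convergence of minimizers (Pollard, 1991). The general theorems of Hjort and Pollard (1993) offer a way to merge the first two layers, but they rest on the third.

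A second line of work smooths the check loss with a kernel (Kaplan and Sun, 2017; Fernandes, Guerre and Horta, 2021; He et al., 2023). From it we borrow the computation of moments of a smoothed indicator by averaging over the kernel. The exponent $1/4$ is familiar there, and Kaplan and Sun note that a uniform kernel at the median gives Huber's estimator. These analyses treat identically distributed observations and bound the bandwidth from below, so they do not contain the theorem considered here. The latter two also rely on uniform control of the curvature of the sample objective.

Our last step is related to the classical use of monotonicity to linearize estimating equations (Jurečková, 1977; Brown, 1985; Ritov, 1987; see Niemiro, 1992, for convex criteria). We use the inequality associated with Minty (1962), which constrains a minimizer through gradients evaluated at other points. Those points can be fixed in advance, so no uniform approximation or preliminary consistency argument is required.

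Section 2 describes the estimator and represents the derivative of its loss. Section 3 states the theorem and examines its conditions. Section 4 compares the argument with the original one. The complete proof is given in the Appendix.

## 2. Modified Quantile Regression

### 2.1 The Effective Loss

Fix $0<q<1$. The check loss is $\rho_q(r)=r\psi_q(r)$, where $\psi_q(r)=q-I(r<0)$. For a penalty parameter $\lambda_\gamma>0$, profiling out a case-specific parameter gives the effective loss

$$
\rho_q^\gamma(r)=\min_{\gamma\in\mathbb R}\Big[\rho_q(r-\gamma)+\frac{\lambda_\gamma}{2}\Big\{\frac{q}{1-q}\gamma_+^2+\frac{1-q}{q}\gamma_-^2\Big\}\Big].
$$

Write $h=1/\lambda_\gamma$. Equivalently, $\rho_q^\gamma$ is the convex function that vanishes at zero and has derivative

$$
\psi_q^\gamma(r)=
\begin{cases}
q-1, & r<-qh,\\[2pt]
\dfrac{1-q}{q}\,\dfrac rh, & -qh\le r<0,\\[8pt]
\dfrac{q}{1-q}\,\dfrac rh, & 0\le r<(1-q)h,\\[8pt]
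q, & r\ge(1-q)h.
\end{cases}
\tag{1}
$$

Given responses $Y_i$ and covariates $x_i\in\mathbb R^p$, the modified estimator $\hat\beta_n^\gamma$ minimizes $\sum_{i=1}^n\rho_q^\gamma(Y_i-x_i^\top\beta)$. The standard estimator $\hat\beta_n$ minimizes the same sum with $\rho_q$. Any measurable choice of minimizer is allowed.

### 2.2 A Representation of the Derivative

The function in (1) rises from $q-1$ to $q$, so adding $1-q$ makes it a distribution function. The useful fact is that this distribution has mean zero.

**Proposition 1.** *Let $V$ be uniform on $(-q,0)$ with probability $1-q$, and uniform on $(0,1-q)$ with probability $q$. Then $|V|\le1$, $EV=0$, and*

$$
\psi_q^\gamma(r)=q-P(r<hV)\qquad\text{for all } r. \tag{2}
$$

To verify (2), note that both sides take the values $q-1$, $0$ and $q$ at $r=-qh$, $0$ and $(1-q)h$. Both are linear between these points and constant beyond them. Also, $EV=-(1-q)q/2+q(1-q)/2=0$.

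At $h=0$, the right side of (2) is $\psi_q(r)$. One argument will therefore handle both estimators.

## 3. Asymptotic Normality

### 3.1 Regularity Conditions

Let $Y_1,Y_2,\ldots$ be independent, and let $Y_i$ have distribution function $F_i$, continuous density $f_i$ and $q$th quantile $\xi_i=x_i^\top\beta(q)$. The covariates are nonrandom; the end of the Appendix covers random covariates. The conditions of Lee, MacEachern and Jung (2012) are as follows.

- **(C-1)** $0<\inf_i f_i(\xi_i)\le\sup_i f_i(\xi_i)<\infty$.
- **(C-2)** The densities have first-order Taylor expansions about the $\xi_i$, with $\sup_i|f_i'(\xi_i)|<\infty$.
- **(C-3)** $n^{-1}\sum_{i=1}^n x_ix_i^\top\to D_0$, a positive definite matrix.
- **(C-4)** $n^{-1}\sum_{i=1}^n f_i(\xi_i)x_ix_i^\top\to D_1$, a positive definite matrix.
- **(C-5)** $\max_{i\le n}\|x_i\|/\sqrt n\to0$.

The expansions in (C-2) are understood to be uniform in $i$. The original proof uses them this way when it sums their remainders, and Section 3.3 shows that the original statement is false without uniformity. We need only the following consequence: for some $L$ and $t_0>0$,

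$$
|f_i(\xi_i+t)-f_i(\xi_i)|\le L|t|\qquad\text{for all } i \text{ and } |t|\le t_0. \tag{3}
$$

This holds if the Taylor remainders are uniformly $o(t)$, or just uniformly $O(t)$. It also holds if the $f_i'$ are uniformly bounded within a fixed distance of the $\xi_i$.

By (3) and (C-1), there is a constant $K$ such that, for all $i$ and all real $t$,

$$
|F_i(\xi_i+t)-q|\le K|t|,\qquad |F_i(\xi_i+t)-q-f_i(\xi_i)t|\le Kt^2. \tag{4}
$$

For $|t|\le t_0$, integrate (3). For $|t|>t_0$, use $|F_i-q|\le1<|t|/t_0$.

Both losses are continuous, nonnegative and tend to infinity with $|r|$. By (C-3) the design has full rank for large $n$, so both estimators then exist.

### 3.2 Limiting Distribution

**Theorem 2.** *Assume* (C-1)–(C-5), *and let $\lambda_\gamma=cn^\alpha$ with $c>0$ and $\alpha>1/4$. Then*

$$
\sqrt n\big(\hat\beta_n^\gamma-\beta(q)\big)\xrightarrow{d}N\big(0,\;q(1-q)D_1^{-1}D_0D_1^{-1}\big).
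$$

*Moreover, $\sqrt n(\hat\beta_n^\gamma-\hat\beta_n)\to0$ in probability.*

The first assertion, restricted to $\alpha>1/3$, is Theorem 2 of Lee, MacEachern and Jung (2012). See the Appendix for the proof.

### 3.3 Sharpness of the Conditions

One family of examples shows that the theorem can fail at $\alpha=1/4$, and that it can fail without uniformity in (C-2). The examples play no part in the proof.

Take $q=1/2$, $x_i=1$ and $\beta(q)=0$. Choose $0<s\le1$ and a summable sequence $\tau_i\ge0$, and set

$$
f_i(u)=\tfrac12\big\{1+\operatorname{sgn}(u)(|u|-\tau_i)_+^s\big\},\qquad |u|\le\tfrac12 .
$$

Each half of this interval has mass less than $1/2$, so $f_i$ extends to a continuous density with median zero. Let $\alpha=1/(2+2s)$, $h=n^{-\alpha}$ and $S_n=n^{-1/2}\sum_{i=1}^n\psi_q^\gamma(Y_i)$. Proposition 1 gives

$$
-ES_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{E(h|V|-\tau_i)_+^{1+s}}{2+2s}\longrightarrow b:=\frac{E|V|^{1+s}}{2+2s}>0.
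$$

Here we used $\sqrt n\,h^{1+s}=1$, and the fact that deleting $\tau_i$ changes the $i$th summand by at most $\tau_i$.

The variables $\psi_q^\gamma(Y_i)$ are bounded and agree with $\psi_q(Y_i)=\pm1/2$ except with probability $O(h)$. Their variances thus tend uniformly to $1/4$, and Lindeberg's theorem gives $S_n\xrightarrow{d}N(-b,1/4)$. When $S_n<0$, the convex objective has positive slope at zero, which forces $\hat\beta_n^\gamma<0$. Hence $\liminf_n P(\hat\beta_n^\gamma<0)>1/2$, and the limit in Theorem 2 cannot hold.

With $s=1$ and $\tau_i=0$, all conditions hold uniformly and $\alpha=1/4$. With $s=1/4$ and $\tau_i=2^{-i}$, each $f_i$ equals $1/2$ near zero. All conditions then hold if the expansions in (C-2) are required only for each $i$ separately, yet the conclusion fails at $\alpha=2/5>1/3$.

## 4. Discussion

Working with the gradient removes each layer of the original proof. The piecewise integrals and their centering constants give way to $EV=0$ and $|V|\le1$. The limit theorem for standard quantile regression, formerly an input, comes out as the case $h=0$. The convexity lemma and the comparison of minimizers give way to the sign of one inner product.

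This view also explains the earlier exponent. The difference between the modified and standard objectives has variance of order $n^{1-3\alpha}$, even at the true parameter. Making this variance vanish requires $\alpha>1/3$. However, a random vertical shift of an objective does not move its minimizer, and differentiation discards that shift. The remaining restriction comes from a bias of order at most $n^{1/2-2\alpha}$ in the gradient.

The wider range has some practical interest. The tuning rule that Lee, MacEachern and Jung (2012) selected by simulation uses $\alpha=0.3$, which lies below the range of their theorem. Theorem 2 covers this exponent when the multiplier $c$ is nonrandom.

## Appendix

**Proof of Theorem 2.** Sums run over $i=1,\ldots,n$. The only property of $h=1/\lambda_\gamma$ that we use is $\sqrt n\,h^2\to0$. Put

$$
u_i=Y_i-\xi_i,\qquad z_i=D_1^{-1/2}x_i/\sqrt n,\qquad m_n=\max_{i\le n}\|z_i\|.
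$$

Conditions (C-3)–(C-5) give $\sum\|z_i\|^2=O(1)$, $\sum f_i(\xi_i)z_iz_i^\top\to I_p$ and $m_n\to0$. By the Cauchy–Schwarz inequality, $\sum\|z_i\|=O(\sqrt n)$.

The vector $\hat\delta_n=\sqrt n\,D_1^{1/2}(\hat\beta_n^\gamma-\beta(q))$ minimizes the convex function $Z_n(\delta)=\sum\rho_q^\gamma(u_i-z_i^\top\delta)$, whose gradient is

$$
g_n(\delta)=-\sum z_i\,\psi_q^\gamma(u_i-z_i^\top\delta).
$$

Let $W_n=\sum z_i\psi_q(u_i)$. Its summands are independent and centered, with covariance matrices $q(1-q)z_iz_i^\top$ and norms at most $m_n\to0$. Lindeberg's theorem therefore gives

$$
W_n\xrightarrow{d}N\big(0,\;q(1-q)D_1^{-1/2}D_0D_1^{-1/2}\big). \tag{5}
$$

By Slutsky's theorem, the first assertion follows once we show that $\hat\delta_n-W_n\to0$ in probability.

*Step 1: The gradient at a fixed point.* We claim that, for each fixed $\delta$,

$$
g_n(\delta)+W_n\to\delta\quad\text{in probability}. \tag{6}
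$$

Write $t_i=z_i^\top\delta$, and let $E_V$ denote averaging over $V$ with the data held fixed. By (2),

$$
g_n(\delta)+W_n=\sum z_i\Delta_i,\qquad \Delta_i=E_V\{I(u_i<t_i+hV)-I(u_i<0)\}.
$$

The $\Delta_i$ are independent, $|\Delta_i|\le1$, and $E\Delta_i=E_VF_i(\xi_i+t_i+hV)-q$. Since $EV=0$ and $|V|\le1$, the bounds (4) yield

$$
|E\Delta_i-f_i(\xi_i)t_i|\le K(t_i^2+h^2),
$$

$$
E\Delta_i^2\le E|\Delta_i|\le E_V|F_i(\xi_i+t_i+hV)-q|\le K(|t_i|+h).
$$

Summing these, we obtain

$$
\Big\|\sum z_iE\Delta_i-\sum f_i(\xi_i)z_iz_i^\top\delta\Big\|\le K\|\delta\|^2m_n\sum\|z_i\|^2+Kh^2\sum\|z_i\|\to0,
$$

$$
E\Big\|\sum z_i(\Delta_i-E\Delta_i)\Big\|^2\le K(\|\delta\|m_n+h)\sum\|z_i\|^2\to0.
$$

Thus the mean of $\sum z_i\Delta_i$ tends to $\delta$ and its variance tends to zero, which proves (6).

*Step 2: Locating the minimizer.* A convex function lies above its tangent planes, so

$$
g_n(\delta)^\top(\hat\delta_n-\delta)\le Z_n(\hat\delta_n)-Z_n(\delta)\le0\qquad\text{for every }\delta. \tag{7}
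$$

Fix $\varepsilon,M>0$. Choose a nonrandom finite set $G$ that comes within $\varepsilon$ of every point of norm at most $M+4\varepsilon$. Let $A_n$ be the event that

$$
\|W_n\|\le M\quad\text{and}\quad\|g_n(\delta)+W_n-\delta\|\le\varepsilon\ \text{ for all }\delta\in G.
$$

We show that $\|\hat\delta_n-W_n\|\le7\varepsilon$ on $A_n$. Suppose instead that $\hat\delta_n=W_n+re$, with $\|e\|=1$ and $r>7\varepsilon$. Pick $\delta\in G$ within $\varepsilon$ of $W_n+4\varepsilon e$. Then

$$
\|g_n(\delta)-4\varepsilon e\|\le2\varepsilon,\qquad \|(\hat\delta_n-\delta)-(r-4\varepsilon)e\|\le\varepsilon.
$$

The first inequality gives $g_n(\delta)^\top e\ge2\varepsilon$ and $\|g_n(\delta)\|\le6\varepsilon$. Combining these with the second,

$$
g_n(\delta)^\top(\hat\delta_n-\delta)\ge2\varepsilon(r-4\varepsilon)-6\varepsilon^2=2\varepsilon(r-7\varepsilon)>0,
$$

which contradicts (7).

Because $G$ is finite, (6) now implies

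$$
\limsup_n P(\|\hat\delta_n-W_n\|>7\varepsilon)\le\limsup_n P(A_n^c)\le\limsup_n P(\|W_n\|>M).
$$

By (5), the right side tends to zero as $M\to\infty$. Hence $\hat\delta_n-W_n\to0$ in probability, and the first assertion is proved.

For the second assertion, repeat the argument with $h=0$ and with $\rho_q,\psi_q$ in place of $\rho_q^\gamma,\psi_q^\gamma$. Identity (2) still holds, and so does (7), because $\psi_q$ is a subgradient of $\rho_q$. Both rescaled estimators therefore differ from the same $W_n$ by $o_p(1)$. ∎

*Random covariates.* Suppose that the model and (4) hold conditionally on the covariate sequence, and that (C-3)–(C-5) hold in probability with nonrandom $D_0$ and $D_1$. Every subsequence has a further subsequence along which these three limits hold almost surely. Along it the proof applies conditionally, and bounded convergence removes the conditioning. Both conclusions thus hold for the full sequence.

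## References

Brown, B. M. (1985). Multiparameter linearization theorems. *J. Roy. Statist. Soc. Ser. B* **47** 323–331.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39** 338–357.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report. Available as arXiv:1107.3806.

Jung, Y., Lee, Y. and MacEachern, S. N. (2015). Efficient quantile regression for heteroscedastic models. *J. Stat. Comput. Simul.* **85** 2548–2568.

Jurečková, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. *Ann. Statist.* **5** 464–472.

Kaplan, D. M. and Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* **33** 105–157.

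Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26** 755–770.

Koenker, R. (2005). *Quantile Regression*. Cambridge Univ. Press, Cambridge.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

Lee, Y., MacEachern, S. N. and Jung, Y. (2012). Regularization of case-specific parameters for robustness and efficiency. *Statist. Sci.* **27** 350–372.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

Ritov, Y. (1987). Tightness of monotone random fields. *J. Roy. Statist. Soc. Ser. B* **49** 331–333.
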